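\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{V}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\title{The Price of a Changing Scale in Bandits with Bounded Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known bound $\kappa$ on the kurtosis permits logarithmic regret when the noise has an unknown but fixed scale \citep{Lat17}. We ask what the bound is worth when the scale may change in every round. The answer is an explicit functional of the distribution of the scales. A scale and translation invariant algorithm attains it against an adaptive adversary, and for $\kappa\ge3$ and every distribution of scales there is a lower bound that differs only in its universal constants. If the standard deviation of an arm with gap $\Delta$ never exceeds $\rho\Delta$, then the optimal number of plays in $n$ rounds is of order $(\kappa+\rho^2+\min\{\kappa\rho^2,(\kappa\rho)^{4/3}\})\log n$. The last term is absent for i.i.d.\ rewards and can exceed the others by a factor of order $\kappa$. If the scales have a Cauchy-type tail, then the regret jumps from logarithmic to linear at a gap proportional to $\log\kappa$.
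\end{abstract}

\section{Introduction}

This note studies bandits in which the noise has bounded kurtosis in each round but need not be identically distributed. For i.i.d.\ rewards with kurtosis at most $\kappa$, the algorithm of \citet{Lat17} plays an arm with variance $\sigma^2$ and gap $\Delta$ only $O((\kappa+\sigma^2/\Delta^2)\log n)$ times, and needs no information about the scale. Analyses based on a bounded range or a subgaussian parameter extend from i.i.d.\ to martingale noise at no cost, and one might expect the same here. But a kurtosis bound is not preserved by mixing, and it is used to estimate a variance, which is of no help if the next reward has a different one. So does the assumption still work when the scale changes, and at what price?

There are $k\ge2$ arms with unknown means $\mu_1,\dots,\mu_k$. In round $t$ the player picks an arm $A_t$ and observes a reward $X_t$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(n)$ count the plays of arm $i$ in the first $n$ rounds. The regret is $\cR_n=\sum_i\Delta_i\E[T_i(n)]$. Let $\cH_\kappa$ be the set of distributions with $\E[(X-\E[X])^4]\le\kappa\Var[X]^2<\infty$, point masses included. Let $(\cF_t)$ be a filtration for which $A_t$ is $\cF_{t-1}$-measurable and $X_t$ is $\cF_t$-measurable. It may contain information hidden from the player.

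\begin{assumption}\label{ass}
For a known $\kappa\ge1$ and all $t$, the law of $X_t$ given $\cF_{t-1}$ lies in $\cH_\kappa$ and has mean $\mu_{A_t}$.
\end{assumption}

The standard deviation $\sigma_t$ of this conditional law is the \emph{scale}. It is unobserved, need not be integrable, and may be chosen by an adaptive adversary. An arm is \emph{stationary} if its $s$th reward is drawn from $P_s$, where $P_1,P_2,\ldots$ are hidden i.i.d.\ random elements of $\cH_\kappa$ with a common mean. Its \emph{profile} is the law of the standard deviation of $P_1$. The arm is \emph{classical} if $P_1$ is not random, which is the case studied by \citet{Lat17}.

A small example shows that a changing scale has a cost. Let $p=1/(\kappa+1)$, let $S$ be Bernoulli with mean $p$, and independently let $Z$ equal $\kappa$ with probability $p$ and $-1$ otherwise. Both variables have kurtosis $\kappa+1/\kappa-1\le\kappa$. An arm paying $-S$ is classical with mean $-p$. An arm paying $SZ$ is stationary with mean zero, since $S$ only switches the noise $Z$ on and off. The relative entropy between the two reward laws is $p\log(1+1/\kappa)\le\kappa^{-2}$. Against a sure payoff of $-p/2$, the first arm must therefore be played about $\kappa^2\log n$ times by any strategy that copes with the second. Yet $\sigma^2/\Delta^2=4\kappa$, so the classical bound is $O(\kappa\log n)$.

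The general answer is expressed through the function
\[
\beta(\sigma,M)=\min\left\{\frac{\kappa\sigma^4}{M^3},\ \frac{\sigma^2}{M},\ \sigma,\ \kappa M\right\},
\]
which will bound the bias caused by truncating noise of scale $\sigma$ to roughly $[-M,\kappa M]$. Given a distribution $G$ on $[0,\infty)$ and $a,\Delta>0$, call a level $M$ \emph{$a$-admissible} if
\[
M\ge\Delta\qquad\text{and}\qquad\int\beta(\sigma,M)\,dG(\sigma)\le a\Delta\,G([0,M])\,.
\]
With the convention $\inf\emptyset=\infty$, define
\[
N_a(G,\Delta)=\inf\left\{\frac{\kappa M}{\Delta}+\frac1{\Delta^2}\int\min\{\sigma,M\}^2\,dG(\sigma)\ :\ M\text{ is $a$-admissible}\right\}.
\]
The admissible levels form a closed set, so a finite infimum is attained. Throughout, $a_-=10^{-4}$ and $a_+=1.6\times10^8$. No attempt has been made to optimise these or any other constants.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the algorithm of \S\ref{sec:alg} satisfies the following for every suboptimal arm $i$, where $C=2^{21}$.
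\begin{enumerate}
\item[(a)] Let $G_{i,m}$ be the empirical distribution of the scales in the first $m$ plays of arm $i$. For $n\ge2$ let $\tau=\inf\{1\le m\le T_i(n):m\ge CN_{a_-}(G_{i,m},\Delta_i)\log n\}$. Then $\E[(T_i(n)-\tau)^+]\le6$.
\item[(b)] If arm $i$ is stationary with profile $G$, then
\[
\limsup_{n\to\infty}\frac{\E[T_i(n)]}{\log n}\le CN_{a_-}(G,\Delta_i)\,.
\]
\end{enumerate}
\end{theorem}

The scales of the other arms, including the optimal one, play no part in the bound. Conversely, Theorem~\ref{thm:lower} shows that for $\kappa\ge3$ and \emph{every} $G$ and $\Delta$, some arm with profile $G$ and gap $\Delta$ must be played $\Omega(N_{a_+}(G,\Delta)\log n)$ times. Table~\ref{tab} lists what the two theorems give together. The calculations are in Appendix~\ref{app:table}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|cll|}
\hline
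&\textbf{Profile of the arm}&\textbf{Worst-case order of $\E[T_i(n)]/\log n$}\\\hline
1&supported on $[0,\sigma]$&$\kappa+\rho^2+\min\{\kappa\rho^2,(\kappa\rho)^{4/3}\}$\\
2&$\int x^p\,dG(x)\le\sigma^p$, with $1<p\le2$&$\kappa\,(1+\rho^{p/(p-1)})$\\
3&$G((x,\infty))=\min\{1,\sigma/x\}$&$\kappa$ if $\rho\log\kappa\le a_-/6$; linear regret if $\rho\log\kappa\ge a_+$\\\hline
\end{tabular}
\caption{Matching upper and lower bounds for $\kappa\ge3$, where $\rho=\sigma/\Delta_i$. The constants in row 2 depend on $p$. The algorithm knows only $\kappa$.}\label{tab}
\end{table}

Row 1 should be compared with the classical $\kappa+\rho^2$. The two have the same order when $\rho\le1$ or $\rho\ge\kappa^2$, so protection against a changing scale costs only a constant factor for both large and small gaps. In between there is a price, which peaks at a factor of order $\kappa$ when $\rho=\sqrt\kappa$. It follows that any guarantee of the familiar form $C_0+C_1\rho^2$ loses a factor of order $\kappa$ at one end of the range. Row 2 with $p=2$ shows that the factor $\kappa$ persists for small gaps if only the average variance is controlled. In row 3 logarithmic regret is possible although the scales have infinite mean, but only for gaps above a threshold of order $\sigma\log\kappa$.

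Earlier work on unknown scales mostly keeps the rewards i.i.d. \citet{TSC24} assume symmetry. \citet{DN26} characterise the integrable laws for which an algorithm can attain the moment-based rates without knowing the moments. Unknown time-varying variances are allowed by \citet{YJAZ25}, in a contextual setting, but their assumptions involve constants of scale and their bound depends on the total variance. Work on estimating a common mean from heteroscedastic data does tolerate arbitrarily large variances, but relies on symmetric or Gaussian noise \citep{DLLZ23,CV24}. \citet{Pin07} replaces symmetry by bounded asymmetry in inequalities for self-normalised sums.

The closest precedent for the lower bound comes from outside bandit theory. Extending an example of \citet{CS83}, \citet{PRWW19} prove that $m$ dependent standard Cauchy variables can have constant average $c$ exactly when $|c|\le\log(m-1)/\pi$. A uniform law on $m$ points has kurtosis at most $m$, so their theorem already implies that a mixture of laws in $\cH_\kappa$ need not determine their common mean. Row 3 is the same phenomenon. Theorem~\ref{thm:mixture} gives a quantitative version of it for an arbitrary profile.

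\paragraph{Contributions}
We give a truncation whose bias has a known sign at every scale (Lemma~\ref{lem:key}), and use it to prove Theorem~\ref{thm:upper} without estimating any variance (\S\ref{sec:alg}). We then prove the corresponding lower bound for every profile (\S\ref{sec:lower}).

\paragraph{Additional notation}
Write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$. The point mass at $x$ is $\delta_x$ and $\KL$ is relative entropy. Ville's inequality states that a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$. The next lemma is immediate from the definition of $\beta$.

\begin{lemma}\label{lem:beta}
\begin{enumerate}
\item[(a)] $\beta(\sigma,M)/M=\beta(\sigma/M,1)$ is nondecreasing in $\sigma$ and nonincreasing in $M$.
\item[(b)] If $\sigma\ge M$, then $\beta(\sigma,M)=\min\{\sigma,\kappa M\}$.
\item[(c)] If $\sigma\le M\le M'$, then $\beta(\sigma,M')\le(M/M')\beta(\sigma,M)$.
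\item[(d)] If $c=\min\{\max\{\sigma,M\},\kappa M\}$, then $\beta(\sigma,M)\le\min\{c,\ \sigma^2/c,\ \kappa\sigma^4/c^3\}$.
\end{enumerate}
\end{lemma}

\section{Algorithm and upper bound}\label{sec:alg}

The algorithm is optimistic. Its confidence bounds are obtained by betting against candidate means, as in \citet{AJK21} and \citet{WR24}, after passing the data through an influence function in the manner of \citet{Cat12}.

\paragraph{An asymmetric truncation}
Let
\[
\phi(y)=\begin{cases}-3/4&\text{if }y\le-1\\ y+y^4/4&\text{if }-1\le y\le0\\ \min\{y,2\kappa\}&\text{if }y\ge0\,.\end{cases}
\]
This function is nondecreasing and $|\phi(y)|\le\min\{|y|,2\kappa\}$. A piecewise linear asymmetric truncation appears in the duality bound of \citet{PRWW19}. The quartic term here compensates for the rare outliers that a kurtosis bound allows.

\begin{lemma}\label{lem:key}
If the law of $Y$ lies in $\cH_\kappa$ and has mean zero and variance $\sigma^2$, then $0\le\E[\phi(Y)]\le2\beta(\sigma,1)$.
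\end{lemma}

\begin{proof}
Let $\psi(z)=z^4/4$ on $[0,1]$ and $\psi(z)=z-3/4$ for $z\ge1$. Then $\psi$ is convex and $\phi(y)=y+\psi(y^-)-(y-2\kappa)^+$. The upper bound follows from $\psi(z)\le\min\{z^4,z^2,z\}$ and $\phi\le2\kappa$.

For the lower bound let $m=\E[Y^+]=\E[Y^-]$. H\"older's inequality gives $\sigma^2\le(2m)^{2/3}\E[Y^4]^{1/3}$. Together with $\E[Y^4]\le\kappa\sigma^4$ this yields $\E[Y^4]\le16\kappa^3m^4$. Since $(y-b)^+\le27y^4/(256b^3)$ for all $b>0$,
\begin{equation}\label{eq:tail}
\E[(Y-2\kappa)^+]\le m^4/4\,.
\end{equation}
If $m\le1$, then Jensen's inequality gives $\E[\psi(Y^-)]\ge m^4/4$, and so $\E[\phi(Y)]\ge0$. If $m>1$, then (\ref{eq:tail}) applied to $Y/m$ gives
\[
\E[\min\{Y^+,2\kappa\}]\ge\E[\min\{Y^+/m,2\kappa\}]\ge3/4\,,
\]
which suffices because $\phi(y)\ge\min\{y^+,2\kappa\}-3/4$.
\end{proof}

Put $\phi_M(y)=\phi(y/M)$ for $M>0$, and let $\phi_0$ be the pointwise limit as $M\downarrow0$. Thus $\phi_0(y)$ is $-3/4$, $0$ or $2\kappa$ according to the sign of $y$. By scale invariance and bounded convergence, $\E[\phi_M(Y)]\ge0$ for every $M\ge0$. The inequality $\E[\phi_0(-Y)]\ge0$ also shows that
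\begin{equation}\label{eq:sign}
\PP(Y\le0)\ge\frac{3}{8\kappa+3}\ge\frac1{4\kappa}\,.
\end{equation}
The next lemma measures the gain from betting against a mean that is too large by $\Delta/2$.

\begin{lemma}\label{lem:gain}
Let $Y$ be as in Lemma~\ref{lem:key}, $M\ge\Delta>0$ and $0\le\lambda\le1/(4\kappa)$. Then
\[
\E\left[\frac1{1-\lambda\phi_M(Y-\Delta/2)}\right]\le e^{-g(\sigma,M,\lambda)}\,,
\]
where $\displaystyle g(\sigma,M,\lambda)=\frac\lambda M\left(\frac\Delta8-68\beta(\sigma,M)\right)-2\lambda^2\min\{\sigma/M,1\}^2$.
\end{lemma}

\begin{proof}
Rescale so that $M=1$. Put $d=\Delta/2\le1/2$, $Z=\phi(Y-d)$ and $\beta=\beta(\sigma,1)$. Markov's inequality for the first, second and fourth moments gives $\PP(|Y|>1/4)\le256\beta$. Since $\phi$ is nondecreasing and $\phi'\ge1/2$ on $[-3/4,1/4]$,
\[
\E[Z]\le\E[\phi(Y)]-\frac d2\,\PP(|Y|\le1/4)\le66\beta-\frac d2\,.
\]
By Lemma~\ref{lem:beta}(b), $\E[Z^2]\le\min\{\sigma^2+d^2,4\kappa^2\}\le d^2+\min\{\sigma,1\}^2+4\kappa\beta$. For $x\le1/2$ we have $1/(1-x)\le1+x+2x^2$. Using also $2\lambda d\le1/4$ and $4\kappa\lambda\le1$,
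\[
\E\left[\frac1{1-\lambda Z}\right]\le1-\frac{\lambda d}4+68\lambda\beta+2\lambda^2\min\{\sigma,1\}^2=1-g(\sigma,1,\lambda)\,.\qedhere
\]
\end{proof}

\paragraph{Upper confidence bounds}
Let $Y_1,Y_2,\ldots$ be adapted to a filtration $(\cG_u)$. Suppose that the law of $Y_u$ given $\cG_{u-1}$ lies in $\cH_\kappa$ and has mean $\mu$ and standard deviation $\sigma_u$. No unit of measurement is available in advance, so the truncation levels are read from the data and applied only to later observations.

Fix an integer $t\ge2$. A \emph{bet} is a tuple of integers $(r,s,j,l)$ with $1\le r\le s\le t$, $|j|\le t$ and $0\le l\le t$. There are at most $3t^4$ bets. The level, stake and wealth of a bet are
\[
M=2^j|Y_s-Y_r|\,,\qquad\lambda=\frac{2^{-l}}{4\kappa}\,,\qquad W_m(\theta)=\prod_{u=s+1}^m\bigl(1-\lambda\phi_M(Y_u-\theta)\bigr)\,,
\]
where an empty product is one. Each factor is at least $1/2$ and is nondecreasing in $\theta$. Define
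\[
U_t(Y_1,\dots,Y_m)=\inf\left\{\theta\in\R:W_h(\theta)\ge t^6\text{ for some bet and some }h\le m\right\}.
\]
Two lemmas control this quantity, from below and from above.

\begin{lemma}\label{lem:opt}
With probability at least $1-3/t^2$, $U_t(Y_1,\dots,Y_m)\ge\mu$ for all $m\ge0$.
\end{lemma}

\begin{proof}
The level of a bet is $\cG_s$-measurable, so $W_m(\mu)$ is a supermartingale by Lemma~\ref{lem:key}. Use Ville's inequality for each bet, and monotonicity in $\theta$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\Delta>0$ and $a=2a_-$, and let $G_m$ be the empirical distribution of $\sigma_1,\dots,\sigma_m$. With probability at least $1-6/t^2$, every $1\le m\le t$ with $m\ge2^{20}N_a(G_m,\Delta)\log t$ satisfies $U_t(Y_1,\dots,Y_m)\le\mu+\Delta/2$.
\end{lemma}

\begin{proof}
Let $\theta=\mu+\Delta/2$. With probability at least $1-6/t^2$ the following hold for all $h$.
\begin{enumerate}
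\item[(i)] Every bet with $M\ge\Delta$ has $\log W_h(\theta)\ge\sum_{u=s+1}^hg(\sigma_u,M,\lambda)-6\log t$.
\item[(ii)] For every $M\in\{2^j\Delta:0\le j\le t\}$,
\[
\#\{u\le h:|Y_u-\mu|>\kappa M\}\le\frac2{\kappa M}\sum_{u\le h}\beta(\sigma_u,M)+3\log t\,.
\]
\item[(iii)] $\#\{u\le h:Y_u\le\mu\}\ge h/(8\kappa)-2\log t$.
\end{enumerate}
Each claim is an application of Ville's inequality, and the failure probabilities are at most $3/t^2$, $2/t^2$ and $1/t^2$. For (i) use Lemma~\ref{lem:gain}. For (ii) and (iii), an indicator $I$ with mean $p$ has $\E[e^I]\le e^{2p}$ and $\E[e^{-I}]\le e^{-p/2}$. In (ii) Markov's inequality bounds the conditional probability by $\beta(\sigma_u,M)/(\kappa M)$, and in (iii) we use (\ref{eq:sign}).

Suppose that (i--iii) hold and take $m$ as in the statement. Let $M_*$ attain $N=N_a(G_m,\Delta)$, and put $d=\Delta/M_*\le1$ and $v=\int\min\{\sigma/M_*,1\}^2dG_m$. Then $N=\kappa/d+v/d^2$ and $2^{19}N\le m\le t$. By admissibility and Lemma~\ref{lem:beta}(a),
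\begin{equation}\label{eq:adm}
\sum_{u\le m}\frac{\beta(\sigma_u,M)}M\le mad\qquad\text{for all }M\ge M_*\,.
\end{equation}
Since $M_*/\Delta\le t$, the grid in (ii) contains some $M'\in[M_*,2M_*]$. Let $h=\lfloor m/2\rfloor$ and call $u\le h$ \emph{moderate} if $|Y_u-\mu|\le\kappa M'$. By (ii) and (\ref{eq:adm}), at most $2am/\kappa+3\log t\le m/(1000\kappa)$ indices $u\le h$ are not moderate. The count in (iii) is larger than this, so some moderate index has $Y_u\le\mu$. There are now two cases.

\emph{Case 1: every moderate index has $Y_u<\theta$.} Consider the bet $(1,1,0,0)$, whose level is zero. Each moderate index $u\ge2$ multiplies its wealth at $\theta$ by $1+3/(16\kappa)\ge e^{1/(8\kappa)}$, and there are at least $m/4$ such indices. The other factors are at least $1/2$. Hence
\[
\log W_h(\theta)\ge\frac m{32\kappa}-\frac m{1000\kappa}\ge6\log t\,.
\]

\emph{Case 2: some moderate index has $Y_u\ge\theta$.} Then $\Delta/2\le|Y_s-Y_r|\le4\kappa M_*$ for some $r<s\le h$. Both $\kappa$ and $M_*/\Delta$ are at most $t\le2^{t-1}$, so some $|j|\le t$ gives a level $M\in[M_*,2M_*]$. Since $\kappa\le dN\le t/256$, some stake satisfies $1/(512dN)\le\lambda\le1/(256dN)$. Then $2\lambda v\le d/128$, because $v\le d^2N$. By (\ref{eq:adm}) and $68a\le1/64$,
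\[
\sum_{u=s+1}^mg(\sigma_u,M,\lambda)\ge m\lambda\left(\frac d{32}-68ad-2\lambda v\right)\ge\frac{m\lambda d}{128}\ge\frac m{2^{16}N}\ge16\log t\,.
\]
By (i), $\log W_m(\theta)\ge6\log t$. In both cases $U_t(Y_1,\dots,Y_m)\le\theta$.
\end{proof}

\paragraph{Algorithm}
Play any arm in the first round. In round $t\ge2$, evaluate $U_t$ on the rewards observed so far from each arm and play an arm with the largest value, breaking ties by index. The value may be $+\infty$. Since $U_t$ commutes with increasing affine maps, the actions do not depend on the origin or the unit of the rewards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
List the rewards of an arm in order, and pad the list with the arm's mean if it is played finitely often. This sequence satisfies the hypotheses of Lemmas~\ref{lem:opt} and~\ref{lem:conc}, where $\cG_{u-1}$ is $(\cF_t)$ stopped just before the $u$th play.

Define $\tau'$ in the same way as $\tau$, with $2^{20}N_{2a_-}$ in place of $CN_{a_-}$. Then $\tau'\le\tau$. Suppose that $A_t=i$ and $T_i(t-1)\ge\tau'$ for some $t\le n$, so that $t\ge2$. Then either the index of a fixed optimal arm is below $\mu^*$, or the index of arm $i$ exceeds $\mu_i+\Delta_i/2$. Since $U_t(Y_1,\dots,Y_m)$ is nonincreasing in $m$, the conclusion of Lemma~\ref{lem:opt} or of Lemma~\ref{lem:conc} must fail for this $t$. Therefore
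\[
\E[(T_i(n)-\tau')^+]\le\sum_{t\ge2}\frac9{t^2}\le6\,,
\]
which proves (a).

For (b), assume that $N=N_{a_-}(G,\Delta_i)$ is finite and let $M$ attain it. Admissibility forces $G([0,M])>0$. Hence the bounded function $\beta(\sigma,M)-2a_-\Delta_i\mathbf 1\{\sigma\le M\}$ has strictly negative mean under $G$. The function $\min\{\sigma,M\}^2$ is also bounded. Define $G_{i,m}$ for all $m$ from the hidden i.i.d.\ sequence. By Hoeffding's inequality, $\PP(N_{2a_-}(G_{i,m},\Delta_i)>2N)$ is summable in $m$. For $m\ge CN\log n$ this probability bounds $\PP(\min\{T_i(n),\tau'\}>m)$. Thus $\E[T_i(n)]\le CN\log n+O(1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Call a strategy \emph{consistent} if $\cR_n=o(n^p)$ for every $p>0$ whenever all arms are stationary and the suboptimal ones are classical. The algorithm of \S\ref{sec:alg} is consistent by Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
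Let $\kappa\ge3$ and $\Delta>0$, and let $G$ be any distribution on $[0,\infty)$. There is a stationary arm with profile $G$ and the following property. If it is arm $i$ of a bandit whose other arms are classical and $\Delta_i=\Delta$, then every consistent strategy has
\[
\liminf_{n\to\infty}\frac{\E[T_i(n)]}{\log n}\ge cN_{a_+}(G,\Delta)\,,
\]
where $c>0$ is universal. If $N_{a_+}(G,\Delta)=\infty$, then $\E[T_i(n)]/n\to1$.
\end{theorem}

From the player's point of view a stationary arm produces i.i.d.\ rewards from the mixture $\nu=\E[P_1]$. The task is therefore to find two nearby mixtures whose components have different means. The construction is in Appendix~\ref{app:mixture}.

\begin{theorem}\label{thm:mixture}
Let $\kappa$, $\Delta$ and $G$ be as above and $\mu\in\R$. There is a stationary arm with mean $\mu$ and profile $G$, and a stationary arm with mean $\mu+8\Delta$, whose mixtures $\nu$ and $\nu'$ satisfy
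\[
\KL(\nu,\nu')\le\frac1{cN_{a_+}(G,\Delta)}\,.
\]
In particular, $\nu=\nu'$ when $N_{a_+}(G,\Delta)=\infty$. If $G$ has bounded support, then so do $\nu$ and $\nu'$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
This is the change of measure of \citet{LR85} and \citet{BK96}. Let arm $i$ be the first arm of Theorem~\ref{thm:mixture}. Let $\PP'$ refer to the bandit in which it is replaced by the second, which is then the unique optimal arm. For $F=\{T_i(n)\le n/2\}$, the chain rule and data processing \citep{GMS19} give
\[
\E[T_i(n)]\KL(\nu,\nu')\ge\PP(F)\log\frac1{\PP'(F)}-\log2\,.
\]
Consistency gives $\PP'(F)=o(n^{p-1})$ for every $p>0$. Along any subsequence on which $\E[T_i(n)]=O(\log n)$ we have $\PP(F)\to1$, and the first claim follows. If $\nu=\nu'$, then the actions have the same law in both bandits, so $\E[T_i(n)]=n-o(n)$.
\end{proof}

When $G=\delta_\sigma$, the components of $\nu$ share their mean and variance, so $\nu\in\cH_\kappa$ and the hard arm can be taken to be classical. The bounds for different arms can then be added. The price in row 1 of Table~\ref{tab} is thus paid on ordinary i.i.d.\ bandits, by any strategy that allows for the possibility of a changing scale.

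\section{Summary}

A kurtosis bound remains useful when the scale changes, and $N_a(G,\Delta)$ describes the resulting cost of exploration for every profile. Some questions are left open.

\paragraph{Sharp constants}
The two bounds differ in the value of $a$ as well as in a leading factor. This is harmless in rows 1 and 2 of Table~\ref{tab}, but it locates the transition in row 3 only up to a universal factor. Finding the exact threshold would need a better function than $\phi$.

\paragraph{Dependence on shape}
Theorem~\ref{thm:lower} concerns the worst noise with a given profile, and its construction lets the shape vary along with the scale. The example in the introduction shows that the full factor $\kappa$ already arises when only the scale varies. We do not know the optimal rate for every profile in that smaller model.

\paragraph{Small kurtosis}
The upper bound holds for all $\kappa\ge1$, while the lower bound assumes $\kappa\ge3$. Some restriction is needed. At $\kappa=1$ the noise is symmetric, so the mixture always determines the mean and row 3 cannot hold as stated.

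\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2021)]{AJK21} S.~Agrawal, S.~Juneja and W.~M. Koolen. Regret minimization in heavy-tailed bandits. In \emph{COLT}, 2021.
\bibitem[Burnetas and Katehakis(1996)]{BK96} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17, 1996.
\bibitem[Catoni(2012)]{Cat12} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem[Chen and Shepp(1983)]{CS83} R.~Chen and L.~A. Shepp. On the sum of symmetric random variables. \emph{The American Statistician}, 37, 1983.
\bibitem[Compton and Valiant(2024)]{CV24} S.~Compton and G.~Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In \emph{STOC}, 2024. arXiv:2312.02417.
\bibitem[Devroye et~al.(2023)]{DLLZ23} L.~Devroye, S.~Lattanzi, G.~Lugosi and N.~Zhivotovskiy. On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 59, 2023. arXiv:2010.11537.
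\bibitem[Do and Nguyen(2026)]{DN26} N.~T. Do and D.~H. Nguyen. Visible tails: characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.
\bibitem[Garivier et~al.(2019)]{GMS19} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.
\bibitem[Lai and Robbins(1985)]{LR85} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\bibitem[Lattimore(2017)]{Lat17} T.~Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. arXiv:1703.08937, 2017.
\bibitem[Pinelis(2007)]{Pin07} I.~Pinelis. Exact inequalities for sums of asymmetric random variables, with applications. \emph{Probability Theory and Related Fields}, 139, 2007.
\bibitem[Puccetti et~al.(2019)]{PRWW19} G.~Puccetti, P.~Rigo, B.~Wang and R.~Wang. Centers of probability measures without the mean. \emph{Journal of Theoretical Probability}, 32, 2019. arXiv:1704.02660.
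\bibitem[Tam\'as et~al.(2024)]{TSC24} A.~Tam\'as, S.~Szentp\'eteri and B.~C. Cs\'aji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710, 2024.
\bibitem[Waudby-Smith and Ramdas(2024)]{WR24} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. Royal Statistical Society B}, 86, 2024.
\bibitem[Ye et~al.(2025)]{YJAZ25} C.~Ye, Y.~Jin, A.~Agarwal and T.~Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

After an affine change of variables, $\Delta=1$ and $\mu=-8$, so the second arm should have mean zero. Call a finite measure \emph{balanced} if it is a nonnegative multiple of a mean zero element of $\cH_\kappa$. A probability measure that is an integral of balanced measures is the mixture of a stationary arm with mean zero. We use several times that a centred law on two points $-x<0<y$ has kurtosis $x/y+y/x-1$.

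A \emph{debt} is a finite measure $D$ on $(-\infty,0)$. Its \emph{amount} is $\int|x|\,dD(x)$, and mass at $-x$ is said to be at \emph{level} $x$. Each component of $\nu$ will become centred by paying a debt of amount 8 into a common pool. The pool is then exchanged for debts of the same amount at ever higher levels, and hence of ever smaller mass. These exchanges only regroup the mass of $\nu$. The sole cost is that of finally cancelling the debt.

Let $f:(0,1)\to[0,\infty)$ be nonincreasing and map Lebesgue measure to $G$. The components are indexed by \emph{labels} $\omega=(u,e)\in(0,1)\times\{1,\dots,5\}$, with uniform probability measure $\pi$. The scale of a label is $\sigma=f(u)$, which has law $G$. Null sets of labels are ignored.

\paragraph{Step 1: the range of levels}
Let $B(M)=\int\beta(\sigma,M)\,dG$ and $q=\inf\{x:G([0,x])\ge1/100\}$. Put $M_0=q$ if $q\ge80$ and $M_0=1$ otherwise. Let
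\[
H=\max\{80,M_0\}\,,\qquad M_*=\inf\{M\ge M_0:B(M)\le20000\}\,.
\]
If $M_*<\infty$, then $80M_*\ge q$, and $B(80M_*)\le80\cdot20000$ by Lemma~\ref{lem:beta}(a). So $80M_*$ is $a_+$-admissible and
\begin{equation}\label{eq:N}
N_{a_+}(G,1)\le80\kappa M_*+6400\int\min\{\sigma,M_*\}^2\,dG\,.
\end{equation}

\paragraph{Step 2: a chain of links}
We construct levels $M_0<M_1<\cdots$ and disjoint sets of labels $\Lambda_0,\Lambda_1,\ldots$, called \emph{links}. The construction stops at the first $J$ with $M_J\ge M_*$, and $J=\infty$ if $M_*=\infty$. For $j<J$, every label in $\Lambda_j$ will have $\sigma\ge80$ and
\begin{equation}\label{eq:link}
\int_{\Lambda_j}\beta(\sigma,M_j)\,d\pi=640\,.
\end{equation}
Given $\Lambda_j$, assign to its labels $L=2\min\{\max\{\sigma,M_j\},\kappa M_j\}$ and set $M_{j+1}=\inf_{\Lambda_j}L$. Thus
\begin{equation}\label{eq:levels}
2M_j\le M_{j+1}\le L\le2\kappa M_j\qquad\text{on }\Lambda_j\,.
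\end{equation}

Suppose that $M_j<M_*$, so $B(M_j)>20000$. Scales below 80 contribute at most 80 to $B(M_j)$. With $b=3200$, the integral of $\beta(f(u),M_j)$ therefore exceeds $2b$ on at least one of the intervals
\begin{gather*}
K_1=\{f\ge80,\ f\le M_j\},\qquad K_2=\{f\ge80,\ M_j<f\le\kappa M_j\},\\
K_3=\{f\ge80,\ f>\kappa M_j\}.
\end{gather*}
Choose such a $K_e$ and call $e$ the \emph{type} of $j$. It suffices to find $I_j\subseteq K_e$ on which the integral equals $b$ and which is disjoint from the earlier sets of the same type. Then $\Lambda_j=I_j\times\{e\}$ satisfies (\ref{eq:link}).

\emph{Type 1.} By Lemma~\ref{lem:beta}(c) and (\ref{eq:levels}), the earlier sets of type 1 account for at most $\sum_{i<j}bM_i/M_j\le b$ of the integral. Choose $I_j$ in the rest of $K_1$.

\emph{Type 2.} Here the integrand is $f$. Let $I_j=(x_j,y_j)$ be the leftmost subinterval of $K_2$ with $\int_{I_j}f=b$. If $i<j$ also has type 2, then $f>M_{i+1}=2\inf_{I_i}f$ on $K_2$, so $K_2$ lies to the left of $y_i$. Hence $\int_{y_j}^{y_i}f\ge\int_{K_2\setminus I_j}f>b=\int_{x_i}^{y_i}f$, which gives $y_j<x_i$.

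\emph{Type 3.} Here the integrand is $\kappa M_j$, so $K_3$ is an initial interval of length greater than $2b/(\kappa M_j)$. Take $I_j=(b/(\kappa M_j),\,2b/(\kappa M_j))$. These intervals are disjoint by (\ref{eq:levels}).

\paragraph{Step 3: the components}
Each label receives a law $P_\omega\in\cH_\kappa$ with mean $-8$ and standard deviation $\sigma$. A part of $P_\omega$ with amount 8 is designated as its \emph{initial debt}.

If $\sigma<4\sqrt3$, let $P_\omega$ be uniform on $\{-8-\sigma,-8+\sigma\}$. All of it is initial debt.

If $4\sqrt3\le\sigma<80$, let $P_\omega=\frac34\delta_{-x}+\frac14\delta_y$ with $x=8+\sigma/\sqrt3$ and $y=\sqrt3\sigma-8$. Its kurtosis is $7/3$. The initial debt is $(8/x)\delta_{-x}$, which is available because $x\ge12$. The remainder is centred and $1/3\le x/y\le3$, so it is balanced.

If $\sigma\ge80$, let $x=\min\{\sigma,H\}$ and let the initial debt be $(8/x)\delta_{-x}$. The law depends on two further parameters, chosen in Step 4, which will satisfy
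\begin{equation}\label{eq:emit}
L\ge4\,,\qquad0\le\ell\le\frac\sigma{80}\,,\qquad\frac\ell L\le\frac1{10}\,,\qquad\ell L\le\frac{\sigma^2}{10}\,,\qquad\ell L^3\le\frac{\kappa\sigma^4}{10}\,.
\end{equation}
Unless stated otherwise $\ell=0$, in which case $L$ is irrelevant. The initial debt does not depend on these parameters. Define $w$ and $z>0$ by
\[
w=1-8/x-\ell/L\,,\qquad wz^2=\sigma^2+64-8x-\ell L\,.
\]
Since $80\le x\le\sigma$, both $w$ and $wz^2/\sigma^2$ lie in $[4/5,1]$. For $0\le v\le\sigma/80$ the measure
\[
R^v=\tfrac12(w+v/z)\,\delta_z+\tfrac12(w-v/z)\,\delta_{-z}
\]
is therefore nonnegative, with mass $w$ and first moment $v$. Set
\[
P_\omega=\frac8x\,\delta_{-x}+\frac\ell L\,\delta_{-L}+R^\ell\,.
\]
This is a probability measure with mean $-8$ and variance $\sigma^2$. Its fourth central moment is at most
\[
8x^3+\ell L^3+(z+8)^4\le\left(\frac1{10}+\frac\kappa{10}+\left(\sqrt{5/4}+\frac1{10}\right)^4\right)\sigma^4\le\kappa\sigma^4\,,
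\]
where the last step uses $\kappa\ge3$.

Such a label can also take on a debt $D$. Write $D_0=D(\R)$ and $D_4=\sigma^{-4}\int y^4\,dD(y)$. Call $D$ \emph{acceptable} if its amount $v$ is at most $\sigma/80$, one of $D_0,D_4$ is at most $1/10$, and the other is at most $\kappa/10$. In that case $R^v+D$ is balanced, because it is centred and its normalisation has kurtosis at most
\begin{equation}\label{eq:accept}
\frac{(w+D_0)(wz^4+D_4\sigma^4)}{(wz^2)^2}\le\left(\frac54\right)^3\frac{11}{10}\left(1+\frac\kappa{10}\right)\le\kappa\,.
\end{equation}

\paragraph{Step 4: moving the debt}
The \emph{pool} starts as the $\pi$-integral of the initial debts. It has amount 8 and levels in $[1,H]$. A label \emph{exchanges} by taking an acceptable debt of amount $\ell$ from the pool and paying in its own atom $(\ell/L)\delta_{-L}$. All transfers are integrated against $\pi$. An exchange preserves the amount of the pool and, by (\ref{eq:accept}), leaves the label holding a balanced measure.

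If $M_0=q\ge80$, a preliminary exchange is needed. The part of the pool below level $q$ comes from labels with $\sigma<q$, so it has mass at most $1/100$ and amount at most $8/100$. Share it equally among the labels with $e=4$ and $\sigma\ge q$, which have measure at least $1/10$. Each takes a debt with mass at most $1/10$, levels at most $\sigma$ and amount $\ell\le4/5$. This debt is acceptable, and $L=q$ satisfies (\ref{eq:emit}). So, whichever value $M_0$ takes, the pool now has its levels in $[M_0,H]$.

If $M_*<\infty$, call the labels with $e=5$ and $H\le\sigma\le M_*$ \emph{sinks}, and put
\[
V=\int_{\text{sinks}}\sigma^2\,d\pi\,,\qquad\lambda=\min\left\{\frac8V,\ \frac1{80\kappa M_*}\right\},
\]
with $8/0=\infty$. If $M_*=\infty$, there are no sinks. Let $H_0=H$ and $H_j=\max\{H,\kappa M_{j-1}\}$ for $j\ge1$. We run one stage for each integer $0\le j\le J$, and maintain that stage $j$ begins with all levels of the pool in $[M_j,2H_j]$. A stage has two parts.

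First, each sink with $\sigma\le\kappa M_j$ that has not yet been served takes a multiple of the pool with amount $v=\lambda\sigma^2\le\sigma/80$, and pays in nothing. The pool is large enough, since the total demand over all stages is $\lambda V\le8$. Such a sink has $\sigma\ge H_j$, so the levels it takes lie in $[\sigma/\kappa,2\sigma]$. Hence $D_0\le\kappa/80$ and $D_4\le1/10$, and the debt is acceptable.

Second, if $j<J$, the link $\Lambda_j$ exchanges the part of the pool below level $M_{j+1}$. Let $d\le8$ be the amount of that part. Each label of $\Lambda_j$ takes a multiple of it with amount
\[
\ell=\frac{d\,\beta(\sigma,M_j)}{640}\le\frac{\beta(\sigma,M_j)}{80}\,,
\]
and uses the $L$ from Step 2. By (\ref{eq:link}) this removes exactly that part. Condition (\ref{eq:emit}) follows from Lemma~\ref{lem:beta}(d) and $L\ge2\min\{\sigma,\kappa M_j\}\ge6$. The debt taken has $D_0\le\ell/M_j$ and $D_4\le\ell L^3/\sigma^4$, and it is acceptable in each case:
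\begin{itemize}
\item For type 1, $\ell\le\sigma/80\le M_j/80$, so $D_0\le1/10$. Also $D_4\le\kappa/10$ by (\ref{eq:emit}).
\item For types 2 and 3, $\ell\le\min\{\sigma,\kappa M_j\}/80$ and $L\le2\sigma$, so $D_0\le\kappa/10$ and $D_4\le1/10$.
\end{itemize}
By (\ref{eq:levels}) the levels of the pool now lie in $[M_{j+1},2H_{j+1}]$, as required.

\paragraph{Step 5: the second arm}
Each label exchanges at most once, so all the laws $P_\omega$ are now well defined. They describe a stationary arm with mean $-8$, profile $G$ and mixture $\nu=\int P_\omega\,d\pi$. Let $Q_\omega$ be the measure that label $\omega$ holds at the end, and let $\Pi$ be the final pool. Mass has only been transferred, so
\[
\nu=\int Q_\omega\,d\pi+\Pi\,.
\]
Every $Q_\omega$ is balanced, except at the sinks. If $M_*=\infty$, then there are no sinks, and the identity holds with $\Pi=0$ because the pool at stage $j$ has mass at most $8/M_j\to0$. In that case take $\nu'=\nu$.

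Suppose now that $M_*<\infty$. A sink holds $R^0+D$, where $D$ is acceptable with amount $v=\lambda\sigma^2$. Replacing $R^0$ by $R^v$ makes this measure balanced without changing its mass. Let $\tilde\nu$ be the result of doing so at every sink. By the log-sum inequality, and since $-\log(1-y)\le2y$ on $[0,1/2]$,
\[
\KL(\nu,\tilde\nu)\le\int_{\text{sinks}}-\frac w2\log\left(1-\frac{v^2}{w^2z^2}\right)d\pi\le\int_{\text{sinks}}\frac{v^2}{wz^2}\,d\pi\le2\lambda^2V\le16\lambda\,.
\]
It remains to cancel $\Pi$, which has amount $8-\lambda V$ and levels at least $M_*$. The measure $\delta_{-x}+\kappa^{-1}\delta_{\kappa x}$ is balanced for every $x>0$. So let $\Pi'=\kappa^{-1}\int\delta_{\kappa|y|}\,d\Pi(y)$, and let $\varepsilon$ be its mass. If $\lambda=8/V$, then $\varepsilon=0$. Otherwise $\varepsilon\le8/(\kappa M_*)=640\lambda$. The probability measure $\nu'=(\tilde\nu+\Pi')/(1+\varepsilon)$ is an integral of balanced measures, and
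\[
\KL(\nu,\nu')\le\KL(\nu,\tilde\nu)+\log(1+\varepsilon)\le656\lambda\,.
\]

Finally we compare $\lambda$ with (\ref{eq:N}). By Lemma~\ref{lem:beta}(b), $M_*G((M_*,\infty))\le B(M_*)\le20000$. The scales $\sigma\ge H$ therefore contribute at most $5V+20000M_*$ to the integral in (\ref{eq:N}). If $H=80$, the other scales contribute at most 6400. If $H=q>80$, then $q\le M_*$ and the other scales contribute at most $q^2/100$, which is less than the contribution of $\sigma\ge q$. Hence $N_{a_+}(G,1)$ is at most a universal multiple of $\kappa M_*+V$, and so of $1/\lambda$. This proves the bound on the relative entropy.

If $G$ has bounded support, then $B(M)\to0$ as $M\to\infty$. So $J$ is finite and all the atoms used lie in a bounded set.\qed

\section{Calculations for Table~\ref{tab}}\label{app:table}

Write $B(M)=\int\beta(x,M)\,dG(x)$. By Lemma~\ref{lem:beta}(b), $B(M)\ge MG((M,\infty))$. In particular, no level with $G([0,M])=0$ is admissible.

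\paragraph{Row 1}
If $G$ is supported on $[0,\sigma]$, then $N_a(G,\Delta)\le N_a(\delta_\sigma,\Delta)$ by Lemma~\ref{lem:beta}(a). For $G=\delta_\sigma$ the smallest admissible level satisfies
\[
\frac M\Delta=\max\left\{1,\ \rho,\ \min\left\{\frac{\rho^2}a,\ \left(\frac{\kappa\rho^4}a\right)^{1/3}\right\}\right\},
\]
and $N_a(\delta_\sigma,\Delta)=\kappa M/\Delta+\rho^2$. For $\rho\ge1$ we have $\rho\le\min\{\rho^2,(\kappa\rho^4)^{1/3}\}$, so this has the stated order for each fixed $a$. By Theorem~\ref{thm:upper}(a), the upper bound holds in finite time for any adaptively chosen scales in $[0,\sigma]$.

\paragraph{Row 2}
Take $M=\Delta\max\{1,(2\rho^p/a_-)^{1/(p-1)}\}$. Since $\beta(x,M)\le x^pM^{1-p}$, we have $B(M)\le a_-\Delta/2$. Hence $G([0,M])\ge1/2$ and $M$ is $a_-$-admissible. Also $\int\min\{x,M\}^2dG\le\sigma^pM^{2-p}\le\Delta M$. Therefore $N_{a_-}(G,\Delta)\le(\kappa+1)M/\Delta$.

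For the converse let $b=2a_+\Delta$ and define $H$ by $pbH^{p-1}/(p-1)=\sigma^p$. Let $G((x,\infty))=\min\{1,b/x\}$ for $x<H$, and zero for $x\ge H$. Then $\int x^pdG\le\int_0^Hpbx^{p-2}dx=\sigma^p$. For each $M<H$, either $G([0,M])=0$ or $B(M)\ge b>a_+\Delta$. So $N_{a_+}(G,\Delta)\ge\kappa\max\{1,H/\Delta\}$, which has the stated order.

\paragraph{Row 3}
No level $M\le\sigma$ is admissible. For $M\ge\sigma$, the ranges $x\le M$, $M<x\le\kappa M$ and $x>\kappa M$ contribute to $B(M)$ at most $\sigma$, exactly $\sigma\log\kappa$ and exactly $\sigma$, respectively. For $\kappa\ge3$ this gives $\sigma\log\kappa<B(M)\le3\sigma\log\kappa$. If $\rho\log\kappa\ge a_+$, then $N_{a_+}(G,\Delta)=\infty$. If $\rho\log\kappa\le a_-/6$, then $M=\Delta$ is $a_-$-admissible and $N_{a_-}(G,\Delta)\le\kappa+1$, while $N_{a_+}(G,\Delta)\ge\kappa$ always holds.

\end{document}
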